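# How Many Copies of the Plant? Tight Bounds on Checking Bounded-Delay Diagnosability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before a Fault Detection and Identification (FDI) component is synthesized, one must check that the plant admits the required alarms. The usual tool is the twin plant, which compares two executions at a time. For bounded-delay alarms on conditions that come and go, in the sense of Bozzano, Cimatti, Gario and Tonetta, two executions are not enough.

In this paper we determine what further copies of the plant achieve and what they cost. Consider finite plants that emit an observable event at least once every $u$ steps. We prove that $m+1$ copies determine the least feasible delay within a factor $1+u/m$, and that no test on $m+1$ traces guarantees a smaller factor. The same thresholds govern arbitrary algorithms. For fixed $u,m$ and explicit plants of size $N$, every fixed factor above $1+u/m$ is attained in time $O(N^{m+1}\log N)$, while under the Strong Exponential Time Hypothesis every smaller factor requires time $N^{m+2-o(1)}$. The exact check is PSPACE-complete for explicit plants, and EXPSPACE-complete for symbolic plants with the delay in binary, already in the synchronous case.

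**Keywords:** Fault Detection and Identification; Diagnosability; Twin Plant; Approximation; Fine-Grained Complexity.

## 1. Introduction

An FDI component reads the observable events of a plant and raises alarms about conditions that it cannot observe. Recovery procedures rely on these alarms being timely, so the requirements usually include a deadline. Whether the deadline can be met depends on the plant and its sensors, and has to be settled early in the design.

Bozzano, Cimatti, Gario and Tonetta [BCGT15] formalize such requirements as alarm conditions. Their pattern $\mathrm{BoundDel}(A,\beta,d)$ asks that every occurrence of $\beta$ be followed by the alarm $A$ within $d$ steps, and that every alarm be preceded by $\beta$ within $d$ steps. The condition $\beta$ need not persist, and the steps counted include unobservable ones. A diagnoser exists exactly when the alarm condition is diagnosable. In Section 5.1 they name two ways of checking this: epistemic model checking, and LTL model checking of the twin plant.

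The second way is much cheaper, but pairs of executions do not always characterize diagnosability in this framework [Bit16, BBC+22]. At each instant before the deadline, a different execution may be the one that prevents the alarm. This leaves open how much the twin plant loses, and how much can be recovered short of exploring belief states.

The goal of this paper is to answer these questions with matching upper and lower bounds. Let $\Delta(P)$ be the least $d$ for which $\mathrm{BoundDel}(A,\beta,d)$ is diagnosable in a finite plant $P$. We say that $P$ has *pace* $u$ if any $u$ consecutive steps include an observable one. Synchronous plants have pace 1.

First, we quantify the power of self-composition. On plants of pace $u$, a test on $m+1$ traces determines $\Delta(P)$ within a factor $1+u/m$ (Theorem 3.2). No test on $m+1$ traces does better, whatever logic it is written in (Theorem 4.3). Both statements are unconditional.

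Second, we show that these factors are the thresholds of the computational problem itself. Fix $u$ and a factor $\rho>1$ such that $u/(\rho-1)$ is not an integer, and let
$$e=1+\left\lceil \frac{u}{\rho-1}\right\rceil .$$
On explicit plants of size $N$ and pace $u$, the delay can be approximated within $\rho$ in time $O(N^{e}\log N)$. Under the Strong Exponential Time Hypothesis (SETH), time $O(N^{e-\delta})$ is impossible for every $\delta>0$ (Theorem 5.4). For synchronous plants, for instance, quadratic time reaches factors just above 2, cubic time reaches factors just above $3/2$, and so on. At the thresholds themselves we determine the exponent only up to an additive 1.

Finally, we consider the exact check. It is PSPACE-complete for explicit plants, and EXPSPACE-complete for symbolic plants with $d$ in binary (Theorem 6.1). In the latter case no polynomial-time reduction to LTL model checking exists. If the pace is not bounded, even a factor $N^{1-\gamma}$ is PSPACE-hard for every $\gamma>0$, including on explicit plants without unobservable cycles (Theorem 6.2).

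The paper is organized as follows. Section 2 recalls the setting and gives a running example. Section 3 characterizes the delay by means of tuples of traces. Section 4 builds the plants used for the lower bounds. Sections 5 and 6 treat approximate and exact computation. Section 7 discusses related work, and Section 8 concludes.

## 2. Background

### 2.1. Plants and Observations

A *plant* $P$ consists of a finite set $S$ of states, initial states $I\subseteq S$, events $E$, observable events $E_o\subseteq E$, and transitions $T\subseteq S\times E\times S$. Unobservable events and their transitions are called *silent*. As in [BCGT15], every state has an outgoing transition. We also assume that every event labels some transition.

The diagnosis condition is a set $\beta\subseteq S$, which we regard as part of the plant. Conditions with past operators take this form after composition with a monitor. Until Section 6 plants are given explicitly, and their size is $N=|S|+|T|$. Running times refer to a RAM with logarithmic word size.

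A *trace* is an infinite path $\sigma=s_0,e_0,s_1,e_1,\dots$ with $s_0\in I$, and $\sigma[k]=s_k$. A *run* is a finite prefix of a trace. A position $k>0$ is an *observation point* if $e_{k-1}\in E_o$. We write $\sigma\langle t\rangle$ for the $t$-th observation point of $\sigma$, when it exists.

We write $\sigma\sim_t\tau$ if both traces have at least $t$ observable events and their first $t$ observable events agree. In that case the points $\sigma\langle t\rangle$ and $\tau\langle t\rangle$ are called *equivalent*.

**Definition 2.1 (Pace).** $P$ has *pace* $u$ if any $u$ consecutive transitions of a trace include an observable one.

In a plant of pace $u$ we have $\sigma\langle t+1\rangle-\sigma\langle t\rangle\le u$. A plant without silent cycles, as assumed in [SSL+95], has pace $|S|$.

### 2.2. Bounded-Delay Diagnosability

The *age* of a position is the number of steps since $\beta$ last held:
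$$\mathrm{age}(\sigma,k)=k-\max\{j\le k:\sigma[j]\in\beta\}.$$
It is $\infty$ if there is no such $j$. An *occurrence* is a pair $(\sigma,i)$ with $\sigma[i]\in\beta$. Its *window* for the delay $d$ is
$$W_d(\sigma,i)=\{t\ge1: i\le\sigma\langle t\rangle\le i+d\},$$
a possibly empty interval of at most $d+1$ integers.

**Definition 2.2 (Hidden Occurrence).** An occurrence $(\sigma,i)$ is *$d$-hidden* if for every $t\in W_d(\sigma,i)$ there is a trace $\tau\sim_t\sigma$ with $\mathrm{age}(\tau,\tau\langle t\rangle)>d$. The condition $\mathrm{BoundDel}(A,\beta,d)$ is *diagnosable* in $P$ if no occurrence is $d$-hidden.

This restates the definition in [BCGT15, Section 3.4]. Intuitively, $\tau$ shows that an alarm at the $t$-th observation could be a false one.

A $d$-hidden occurrence is also $d'$-hidden for all $d'\le d$. The diagnosable delays are therefore the integers $d\ge\Delta(P)$, for some $\Delta(P)\in\mathbb N\cup\{\infty\}$. A *$\rho$-approximation* is an algorithm that returns $\widehat D$ with $\Delta(P)\le\widehat D\le\rho\,\Delta(P)$. In particular, a finite answer is always a delay that some diagnoser achieves.

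### 2.3. Running Example

Our example has four branches, each with its own initial state in $\beta$. Every branch emits the event $\#$, then a sequence of $\mathit{tick}$ events, and then $\mathit{stop}$ forever. The table gives the age after $\#$ (column $-3$) and after each tick. An entry 0 means that $\beta$ holds, and a jump by 3 means that two silent steps precede the tick. The pace is 3.

| $t$ | −3 | −2 | −1 | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|---|---|---|
| Branch 0 | 0 | 0 | 0 | **0** | 1 | 2 | 3 | 4 | 5 |
| Branch 1 | 0 | 1 | 2 | **5** | | | | | |
| Branch 2 | 0 | 0 | 1 | 2 | **5** | | | | |
| Branch 3 | 0 | 0 | 0 | 1 | 2 | **5** | 6 | 7 | 8 |

The occurrence in Branch 0 at $t=0$ is 4-hidden. Branch 1 prevents the alarm at $t=0$, Branch 2 at $t=1$, and Branch 3 afterwards. The least delay is 5. If any one branch is deleted, however, delay 2 suffices. A test that inspects three traces at a time never sees the whole obstruction.

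## 3. Formal Characterization

In the example, several traces take turns in hiding one occurrence. We classify obstructions by the number of turns.

**Definition 3.1 (Relay).** An *$(m,d)$-relay* for an occurrence $(\sigma,i)$ is a partition of $W_d(\sigma,i)$ into at most $m$ intervals, together with a trace $\tau\sim_b\sigma$ for each interval $[a,b]$, such that
$$\tau[k]\notin\beta\qquad\text{for all }k\ge0\text{ with }\tau\langle a\rangle-d\le k\le\tau\langle b\rangle .$$
We call these traces *witnesses*. For $m\ge 1$, let $\Delta_m(P)$ be the least $d$ for which no occurrence has an $(m,d)$-relay, or $\infty$ if there is no such $d$.

Truncating the intervals turns an $(m,d)$-relay into an $(m,d')$-relay for any $d'\le d$. Hence $(m,d)$-relays exist exactly for $d<\Delta_m(P)$. A relay involves at most $m+1$ traces, and the case $m=1$ is the search for a critical pair in the twin plant.

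**Theorem 3.2.** *Let $P$ be a plant and $m\ge1$.*

1. *$\Delta_m(P)\le\Delta(P)$.*
2. *An occurrence is $d$-hidden iff it has a $(d+1,d)$-relay.*
3. *If $P$ has pace $u$, then $\Delta(P)\le\Delta_m(P)+u\lfloor\Delta_m(P)/m\rfloor$.*

*Proof.* The witness of an interval $[a,b]$ has age greater than $d$ at each of its observation points $a,\dots,b$. So an occurrence with an $(m,d)$-relay is $d$-hidden. This proves (1) and one direction of (2). For the other direction, partition the window into singletons.

For (3), assume that $d=\Delta_m(P)$ is finite, and put $h=\lfloor d/m\rfloor$ and $D=d+uh$. Suppose that $(\sigma,i)$ is $D$-hidden. Since $d+1\le m(h+1)$, we can partition $W_d(\sigma,i)$ into at most $m$ intervals of at most $h+1$ elements each.

Let $[a,b]$ be one of them. As $b\in W_D(\sigma,i)$, there is $\tau\sim_b\sigma$ with $\mathrm{age}(\tau,\tau\langle b\rangle)>D$. The pace gives $\tau\langle b\rangle-\tau\langle a\rangle\le uh$, so $\tau\langle a\rangle-d\ge\tau\langle b\rangle-D$. Thus $\tau$ is a witness for $[a,b]$. We have obtained an $(m,d)$-relay, which contradicts $d=\Delta_m(P)$. ∎

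If $\beta$ is permanent, that is, closed under transitions, then $\Delta=\Delta_1$. Indeed, a trace that hides the occurrence at the last point of the window has not met $\beta$ by then, so it serves for the whole window. The hierarchy studied here is specific to transient conditions.

## 4. Limits of Self-Composition

We now generalize the running example. Each branch is placed behind a finite automaton, so that the same construction also yields the hardness results.

### 4.1. The Construction

Let $u,m,h\ge1$, and put
$$d=mh,\qquad D=d+uh,\qquad t_0=-d-h.$$
Let $B_0,\dots,B_{m+1}$ be nondeterministic finite automata over an alphabet $\Sigma$, with disjoint state sets and no $\varepsilon$-transitions. Put $\ell_j=jh-1$ for $1\le j\le m$, and $\ell_0=\ell_{m+1}=D$.

**Definition 4.1.** The plant $P_{u,h}(B_0,\dots,B_{m+1})$ has the observable events $\Sigma\cup\{\#,\mathit{tick},\mathit{stop}\}$, and one silent event if $u>1$. It contains the states and transitions of the automata, whose initial states are its initial states. It also contains a sink and *tail states* $(j,t)$ for $0\le j\le m+1$ and $t_0\le t\le\ell_j$. The remaining transitions are as follows.

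- The event $\#$ leads from each accepting state of $B_j$ to $(j,t_0)$.
- For $t<\ell_j$, a path leads from $(j,t)$ to $(j,t+1)$. If $j\ge1$ and $(j-2)h\le t<(j-1)h$, it consists of $u-1$ silent transitions through fresh states, followed by $\mathit{tick}$. Otherwise it is a single $\mathit{tick}$.
- The event $\mathit{stop}$ leads to the sink from each automaton state, from each $(j,\ell_j)$, and from the sink.

The set $\beta$ consists of:

- all automaton states;
- the states $(0,t)$ with $t\le-h$ or $t=0$;
- the states $(j,t)$ with $j\ge1$ and $t\le(j-2)h-d$.

This plant has pace $u$, has no silent cycle, and has size $O(\sum_j|B_j|+mD)$. The running example corresponds to $u=3$, $m=2$, $h=1$.

The occurrences of $\beta$ on the witnesses must themselves be diagnosable with a small delay. For this reason each witness ages slowly at first, and takes its silent steps just before its turn.

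**Lemma 4.2.** *Let $P=P_{u,h}(B_0,\dots,B_{m+1})$. If the automata accept a common word, then $\Delta(P)=D$. Otherwise $\Delta(P)\le d$.*

*Proof.* For $1\le j\le m+1$ we have $t_0\le(j-2)h-d\le-h$. So every tail starts in $\beta$, and the age at a tail state depends only on that state. For $j\ge1$ the age at $(j,t)$ is nondecreasing in $t$. It equals $d$ at $t=(j-2)h$ and $d+uh=D$ at $t=(j-1)h$. Therefore:

- **(A)** For $j\ge1$, the age at $(j,t)$ is at most $d$ if $t\le(j-2)h$, at most $D$ if $t\le(j-1)h$, and at least $D$ if $t\ge(j-1)h$.
- **(B)** The age at $(0,t)$ is at most $d$ if $t\le d$.

Moreover, for $w\in\Sigma^*$:

- **(C)** The states at observation points with observation $w\,\#\,\mathit{tick}^{\,t-t_0}$ are exactly the $(j,t)$ with $w\in L(B_j)$ and $t\le\ell_j$.

We first show that an occurrence at a state other than $(0,0)$ is not $d$-hidden. There are three cases.

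- An occurrence at position 0 has the observation point 1 in its window. Every equivalent point is position 1 of a trace that starts in $\beta$, and so has age at most $1\le d$.
- A later occurrence at an automaton state is at an observation point. All equivalent points are at automaton states and have age 0.
- An occurrence at a tail state with $t\le-h$ is at an observation point. All equivalent points have age at most $d$, by (A), (B) and (C).

Now consider an occurrence at $(0,0)$, reached after reading $w\in L(B_0)$. Its next $D$ transitions are ticks, which lead to $(0,1),\dots,(0,D)$.

Suppose that $w\notin L(B_j)$ for some $j\ge1$, and take $t=(j-1)h\le d$. By (C), the points equivalent to this visit of $(0,t)$ are at states $(j',t)$ with $j'\ne j$. We cannot have $1\le j'<j$, because then $\ell_{j'}=j'h-1<t$. For $j'>j$ the age is at most $d$ by (A), and for $j'=0$ it is at most $d$ by (B). So the occurrence is not $d$-hidden. If there is no common word, this covers all remaining occurrences, and $\Delta(P)\le d$.

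Suppose instead that all automata accept $w$. For $0\le t\le D-1$, let $j=\min\{m+1,\lfloor t/h\rfloor+1\}$. Then $(j-1)h\le t\le\ell_j$, so $(j,t)$ is an equivalent point of age at least $D$. The occurrence is therefore $(D-1)$-hidden. It is not $D$-hidden, since at $t=0$ all ages are at most $D$ by (A) and (B). Hence $\Delta(P)=D$ whenever a common word exists. ∎

### 4.2. Tests on Tuples of Traces

A *$k$-trace test* is an arbitrary set of forbidden $k$-tuples of sequences. A plant *passes* the test if no $k$-tuple of its traces is forbidden. Model checking an LTL formula on $k$ copies of the plant is such a test, and so is every $k$-safety hyperproperty [CS10].

By Theorem 3.2, the absence of $(m,d)$-relays is an $(m+1)$-trace test that is passed whenever $\Delta\le d$. On plants of pace $u$, passing it guarantees $\Delta\le(1+u/m)d$. This guarantee cannot be improved.

**Theorem 4.3.** *Let $u,m\ge1$, and let $d$ be a positive multiple of $m$. If an $(m+1)$-trace test is passed by all plants of pace $u$ with $\Delta\le d$, then it is passed by a plant $P$ of pace $u$ with $\Delta(P)=(1+u/m)\,d$.*

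*Proof.* Let $h=d/m$. Let each $B_j$ have a single state, initial and accepting, and no transitions. By Lemma 4.2, the plant $P=P_{u,h}(B_0,\dots,B_{m+1})$ has $\Delta(P)=(1+u/m)d$.

Any $m+1$ traces of $P$ avoid one of its $m+2$ initial states, say that of $B_j$. They are therefore traces of the plant $P'$ in which this state is not initial. This is the same construction with $L(B_j)=\emptyset$, so $\Delta(P')\le d$ by Lemma 4.2. Since $P'$ passes the test, the tuple is not forbidden. ∎

Taking $m=d\ge1$ and $u=1$ shows that an exact test for delay $d$ needs $d+2$ traces, even on synchronous plants. By Theorem 3.2(2), this number is always sufficient.

## 5. Computing the Delay

A relay can be found by exploring $m+1$ copies of the plant with one counter per copy. The counters multiply the state space by $(d+1)^{m+1}$, which would spoil the exponent when $d$ is large. We therefore turn the counters into edge weights, and approximate the resulting path problem in near-linear time.

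Consider a directed graph with a source, a target, and edge weights in $\{0,1,\infty\}^r$. The weight of a walk is the sum of its edge weights. The *value* of the graph is the supremum, over all source–target walks, of the least coordinate of the weight. It is 0 if there is no such walk.

### 5.1. The Relay Graph

We annotate the states of $m+1$ copies of $P$ with modes.

*Copy 0* follows the trace containing the occurrence. Its modes are $\mathit{wait}$, $\mathit{hit}$ and $\mathit{watch}$, where $\mathit{hit}$ is allowed only at states in $\beta$. It starts at a state of $I$, in mode $\mathit{wait}$ or $\mathit{hit}$. On each transition of $P$, the mode passes from $\mathit{wait}$ to $\mathit{wait}$ or $\mathit{hit}$, and from either of the other modes to $\mathit{watch}$.

*Copies $1,\dots,m$* follow the witnesses. Their modes are $\mathit{idle}<\mathit{charge}<\mathit{duty}$, where the last two are allowed only outside $\beta$. On each transition of $P$, the mode stays the same or increases. There is an extra state $\bot$, which is entered by a silent move from any other state and loops on every observable event. Such a copy starts in $\bot$, or at a state of $I$ in mode $\mathit{idle}$ or $\mathit{duty}$.

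The graph $G_m(P)$ has the tuples of states of the copies as vertices, together with a source and a target. Its edges are of four kinds.

- A *silent edge* moves one copy by a silent move.
- A *joint edge* moves all copies on the same observable event. If it leaves copy 0 in mode $\mathit{hit}$ or $\mathit{watch}$, it is kept only when it leaves some other copy in mode $\mathit{duty}$.
- The source has an edge to each tuple of starting states.
- Each tuple with copy 0 in mode $\mathit{hit}$ or $\mathit{watch}$ has an edge to the target.

Weights have coordinates $0,\dots,m$, and are 0 except in the following cases.

- Coordinate 0 is 1 when copy 0 moves and ends in mode $\mathit{watch}$.
- Coordinate $j\ge1$ is 1 when copy $j$ moves and ends in mode $\mathit{charge}$.
- Coordinate $j\ge1$ is $\infty$ on an edge from the source that starts copy $j$ in mode $\mathit{duty}$ or in $\bot$.
- All coordinates are 1 on edges into the target.

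Each copy has $O(N)$ states and transitions. For fixed $m$, the graph thus has size $O(N^{m+1})$, and it can be built in that time after grouping transitions by event.

**Lemma 5.1.** *The value of $G_m(P)$ is $\Delta_m(P)$.*

*Proof.* It suffices to show, for each $d\ge0$, that an $(m,d)$-relay exists iff some source–target walk has weight at least $d+1$ in every coordinate.

$\Rightarrow$) Take a relay for $(\sigma,i)$. Run copy 0 along $\sigma$ up to position $i+d$, with mode $\mathit{hit}$ at $i$. For the $j$-th interval $[a,b]$, with witness $\tau$, run copy $j$ along $\tau$ up to $\tau\langle b\rangle$ and then move it to $\bot$.

If $\tau\langle a\rangle\le d$, give all these positions of $\tau$ the mode $\mathit{duty}$. Otherwise, use $\mathit{charge}$ at the $d$ positions just before $\tau\langle a\rangle$, $\mathit{idle}$ before them, and $\mathit{duty}$ after them. The definition of a witness makes these modes legal. Unused copies start in $\bot$.

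The runs agree on observable events, so they can be interleaved. The $t$-th joint move leaves copy 0 in mode $\mathit{hit}$ or $\mathit{watch}$ exactly when $t\in W_d(\sigma,i)$. In that case the copy assigned to $t$ is in mode $\mathit{duty}$, so the edge is present. With the last edge, every coordinate is at least $d+1$.

$\Leftarrow$) Take such a walk. Extend the run of copy 0 to a trace $\sigma$, and let $i$ be its position in mode $\mathit{hit}$. At least $d$ positions in mode $\mathit{watch}$ follow. Hence, for each $t\in W_d(\sigma,i)$, the walk has a $t$-th joint edge, and that edge leaves some copy $j\ge1$ in mode $\mathit{duty}$.

For each $j$, the indices $t$ for which this happens form an interval $J_j$. These $m$ intervals cover the window. We can therefore partition the window into at most $m$ intervals, each contained in some $J_j$.

Let $[a,b]\subseteq J_j$ be one of them, and extend the run of copy $j$ before $\bot$ to a trace $\tau$. Then $\tau\sim_b\sigma$. The positions in modes $\mathit{charge}$ and $\mathit{duty}$ are consecutive, avoid $\beta$, and include $\tau\langle a\rangle,\dots,\tau\langle b\rangle$. Since coordinate $j$ is at least $d+1$, either they start at position 0 or at least $d$ of them precede $\tau\langle a\rangle$. So $\tau$ is a witness for $[a,b]$. ∎

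### 5.2. Approximating the Value

A single linear combination of the coordinates can be maximized in linear time on an acyclic graph. We cut an optimal path into a constant number of pieces. On each piece we favour the coordinates that have fallen behind, as in Blackwell's approachability theorem [Bla56].

**Lemma 5.2.** *Fix $r\ge1$ and a rational $\eta\in(0,1/2]$. Given a graph of size $M$ with weights in $\{0,1,\infty\}^r$ and value $V$, one can compute $L\in\mathbb N\cup\{\infty\}$ with $V\le L\le V/(1-\eta)$ in time $O(M\log M)$.*

*Proof.* **Removing cycles.** Replace each strongly connected component by an entry vertex, an exit vertex, and an edge between them. This edge has weight $\infty$ in the coordinates in which some edge inside the component is positive, and 0 in the others. Edges between components now lead from exits to entries. The new source is the entry of the source's component, and the new target is the exit of the target's component.

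The value is unchanged, because a walk can traverse all edges of a component arbitrarily often. The new graph is acyclic, and each coordinate of each path is either at most $M$ or infinite. In particular,
$$V\le M\quad\text{or}\quad V=\infty. \tag{1}$$

**A gap test.** Given an integer $L\ge1$, we describe a linear-time test that accepts if $V\ge L$ and rejects if $V<(1-\eta)L$. Put
$$p=\lceil 9r^2/\eta\rceil,\qquad q=p^5,\qquad K=2rp^4+1,\qquad Z=\{0,\dots,q\}^r .$$
Replace infinite weights by $L$, and multiply all weights by $q/L$. Below, inequalities, minima, floors and positive parts $(\cdot)^+$ of vectors are taken coordinatewise. For $z\in Z$ and $y\ge0$, write $z\oplus y=\min(q,z+\lfloor y\rfloor)$.

We maintain a set of vertices $R_z$ for each $z\in Z$. Initially $R_0$ contains the source, and the other sets are empty. We perform $K$ rounds. Each round makes the following insertions for every $z$, using the sets from the previous round.

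- (a) For each edge from $R_z$ to a vertex $v$, of weight $y$, insert $v$ into $R_{z\oplus y}$.
- (b) For each $\lambda\in Z$ and each vertex $v$ reachable from $R_z$, choose a path from $R_z$ to $v$ whose weight $y$ maximizes $\lambda\cdot y$. Insert $v$ into $R_{z\oplus y}$.

For given $z$ and $\lambda$, step (b) is one pass in topological order. Since $K$ and $|Z|$ are constants, the total time is $O(M)$. The test accepts if the target ends up in some $R_z$ whose index has all coordinates at least $(1-\eta)q$.

Every vertex of $R_z$ is reached from the source by a path of weight at least $z$. Acceptance therefore implies $V\ge(1-\eta)L$.

**Completeness of the test.** Suppose that a source–target path $\pi$ has scaled weight at least $q$ in all coordinates. For a vertex $v$ on $\pi$, let $\xi(v)$ be the weight of the prefix ending at $v$, capped at $q$ in each coordinate.

Along $\pi$, the integer $\lfloor\|\xi\|_1/p\rfloor$ increases on at most $rp^4$ edges. Cutting around these edges divides $\pi$ into $K'\le K$ pieces, with endpoints $v_0,\dots,v_{K'}$. Each piece is either one of these edges or a *light* subpath, along which $\|\xi\|_1$ grows by less than $p$.

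We define $z_k$ such that $v_k\in R_{z_k}$ after round $k$, starting from $z_0=0$. Let
$$\lambda_k=(\lfloor\xi(v_k)\rfloor-z_k)^+\in Z$$
be the *deficit*. At step $k$, abbreviate $\lambda=\lambda_{k-1}$ and $x=\xi(v_k)-\xi(v_{k-1})$. The weight of the $k$-th piece is at least $x\ge0$.

If the piece is one of the cut edges, rule (a) provides a weight $y\ge x$. If it is light, rule (b) for $z_{k-1}$, $\lambda$ and $v_k$ provides a weight $y\ge0$ with $\lambda\cdot y\ge\lambda\cdot x$. In both cases put $z_k=z_{k-1}\oplus y$. A coordinate in which $z_k$ equals $q$ has no deficit, and in any other coordinate the two floors lose less than 2. Thus, in the Euclidean norm,
$$\|\lambda_k\|\le\|(\lambda+x-y)^+\|+2\sqrt r .$$
We bound the first term in three cases.

1. *The piece is a cut edge.* The term is at most $\|\lambda\|$, since $y\ge x$.
2. *The piece is light, and $y_c\ge p^2$ for some $c$ with $\lambda_c>0$.* The term is at most $\|\lambda\|+\|x\|\le\|\lambda\|+p$. Coordinate $c$ of $z$ was below $q$, and it either grows by at least $p^2$ or reaches $q$. Since $z_k$ is nondecreasing in $k$, this case occurs at most $rp^3$ times.
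3. *Otherwise.* Let $y'$ agree with $y$ where $\lambda$ is positive, and be 0 elsewhere. Then $y'\le y$ and $\lambda\cdot(x-y')\le0$, and each coordinate of $x-y'$ has absolute value at most $p^2$. So the term is at most $\|\lambda+x-y'\|\le\sqrt{\|\lambda\|^2+rp^4}$.

For nonnegative $a,b,c$ we have $\sqrt{(a+b)^2+c}\le\sqrt{a^2+c}+b$. Induction on $k$ then gives
$$\|\lambda_k\|\le\sqrt{krp^4}+2k\sqrt r+p\,n_k,$$
where $n_k$ counts the uses of case 2 so far. Since $K\le3rp^4$, we obtain
$$\|\lambda_{K'}\|\le\sqrt3\,rp^4+6r^{3/2}p^4+rp^4\le9r^2p^4\le\eta q .$$
All coordinates of $\xi(v_{K'})$ equal $q$, so the test accepts.

**Searching for the value.** If the test accepts $2M+1$, then $V>M$, and we return $\infty$ by (1). Otherwise, regard 0 as accepted. Binary search finds an accepted $L$ such that $L+1$ is rejected; this does not require the answers to be monotone. Then $(1-\eta)L\le V\le L$. ∎

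### 5.3. The Trade-Off

SETH [IP01] states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\delta)v})$. We use a known consequence [Weh16, Corollary 7.19], and include a proof of the version that we need.

**Lemma 5.3.** *Assume SETH, and fix $r\ge2$ and $\delta>0$. No algorithm decides in time $O(N^{r-\delta})$ whether $r$ nondeterministic automata of total size $N$ accept a common word.*

*Proof.* We may assume $\delta<1$. Take a $k$-CNF formula with $v$ variables and $c=v^{O(1)}$ clauses. Split the variables into blocks $0,\dots,r-1$ of size at most $\lceil v/r\rceil$.

The automaton $B_j$ has states $(\alpha,g)$, where $\alpha$ is an assignment to block $j$ and $0\le g\le c$. The states with $g=0$ are initial, and those with $g=c$ are accepting. It moves from $(\alpha,g-1)$ to $(\alpha,g)$ on every letter of $\{0,\dots,r-1\}$ other than $j$, and also on $j$ if $\alpha$ satisfies clause $g$.

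A common word names, for each clause, a block that satisfies it. So one exists iff the formula is satisfiable. As $N=2^{v/r}v^{O(1)}$, the algorithm would solve $k$-SAT in time $2^{(1-\delta/r)v}v^{O(1)}$ for every $k$. ∎

**Theorem 5.4.** *Fix $u,m\ge1$, $\rho>1$ and $\delta>0$, and consider explicit plants of pace $u$.*

1. *If $\rho>1+u/m$, there is a $\rho$-approximation with running time $O(N^{m+1}\log N)$.*
2. *If $\rho<1+u/m$ and SETH holds, there is none with running time $O(N^{m+2-\delta})$.*
3. *If SETH holds, there is none with running time $O(N^{2-\delta})$, whatever $\rho$ is.*

*Consequently, if $u/(\rho-1)$ is not an integer, the optimal exponent under SETH is $1+\lceil u/(\rho-1)\rceil$.*

*Proof.* (1) Choose $\eta$ with $(1+u/m)/(1-\eta)\le\rho$. Lemmas 5.1 and 5.2 yield $L$ with $\Delta_m\le L\le\Delta_m/(1-\eta)$. Return $\widehat D=L+u\lfloor L/m\rfloor$. By Theorem 3.2,
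$$\Delta\le\widehat D\le\frac{1+u/m}{1-\eta}\,\Delta_m\le\rho\,\Delta .$$

(2) Given $m+2$ automata, build $P_{u,1}(B_0,\dots,B_{m+1})$, which has linear size. By Lemma 4.2, its delay is $m+u$ if there is a common word, and at most $m$ otherwise. Since $\rho m<m+u$, a $\rho$-approximation distinguishes the two cases. Now apply Lemma 5.3.

(3) Given $B_0$ and $B_1$, add states $f_0$ and $f_1$ that loop on $\mathit{tick}$. Add a $\#$-transition from each accepting state of $B_j$ to $f_j$, and $\mathit{stop}$-transitions from all automaton states to a looping sink. Make all events observable, and let $\beta=\{f_0\}$. If there is a common word, then $\Delta=\infty$. Otherwise every point equivalent to an occurrence is at $f_0$, and $\Delta=0$. Apply Lemma 5.3 with $r=2$.

For the last claim, let $m=\lceil u/(\rho-1)\rceil$. Then $\rho>1+u/m$, so (1) gives the exponent $m+1$. If $m\ge2$, then $\rho<1+u/(m-1)$, and (2) applied to $m-1$ gives the matching lower bound. If $m=1$, use (3). ∎

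The same tools settle the exact check for a constant delay.

**Corollary 5.5.** *For fixed $d\ge1$, diagnosability of $\mathrm{BoundDel}(A,\beta,d)$ in explicit plants is decidable in time $O(N^{d+2})$. Under SETH it is not decidable in time $O(N^{d+2-\delta})$ for any $\delta>0$, even for synchronous plants.*

*Proof.* By Theorem 3.2(2) and Lemma 5.1, it suffices to explore $G_{d+1}(P)$ while recording the weights capped at $d+1$. This multiplies its size by a constant. The lower bound follows from Lemmas 4.2 and 5.3 with $m=d$ and $u=h=1$. ∎

## 6. Exact Diagnosability and Unbounded Pace

The plants of [BCGT15] are *symbolic*. Their states are assignments to variables, which we take to be Boolean. The initial states, the transitions of each event and the condition $\beta$ are given by propositional formulas.

We use Kozen's theorem [Koz77]: it is PSPACE-complete to decide whether a given list of deterministic finite automata accept a common word.

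**Theorem 6.1.** *Given $P$ and $d$, deciding whether $\mathrm{BoundDel}(A,\beta,d)$ is diagnosable is:*

1. *PSPACE-complete for explicit plants, with $d$ in unary or in binary;*
2. *EXPSPACE-complete for symbolic plants, with $d$ in binary.*

*Both lower bounds hold for synchronous plants.*

*Proof.* **Membership.** For an observation sequence $w$, consider the runs with observation $w$ that have no transitions or end with an observable event. Let $\alpha_w(s)$ be the largest age, capped at $d+1$, at the end of such a run ending in $s$. Let it be $-\infty$ if there is no such run.

A transition into $s'$ changes a capped age $x$ to 0 if $s'\in\beta$, and to $\min(x+1,d+1)$ otherwise. These maps are monotone. Hence $\alpha_{we}$ is obtained from $\alpha_w$ by propagating maxima along silent transitions until they stabilize, and then along the $e$-transitions. The table takes $O(|S|\log(d+2))$ bits.

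To find a $d$-hidden occurrence, guess a trace step by step while updating the table, and guess the position $i$. Check that $\max_s\alpha_w(s)=d+1$ at every observation point between $i$ and $i+d$. By Savitch's theorem this puts the explicit problem in PSPACE. Expanding a symbolic plant gives EXPSPACE.

**Hardness for explicit plants.** Take $m+2$ automata, repeating one if necessary so that $m\ge1$. By Lemma 4.2, delay $m$ is diagnosable in $P_{1,1}(B_0,\dots,B_{m+1})$ iff they have no common word.

**Hardness for symbolic plants.** Fix a deterministic one-tape machine for an EXPSPACE-complete language. On a given input it stays within the cells $0,\dots,2^n-1$, where $n\ge2$ is polynomial in the input length. Let $m=2^n-2$, and let $\Sigma$ be the set of its instructions.

The automaton $B_j$ stores the control state, the head position and the content of cell $j$, starting from their initial values. It reads an instruction provided that the control state matches, the head stays in range, and, when the head is on cell $j$, the scanned symbol matches. It then updates what it stores. It accepts when the control state is accepting. A word is accepted by all $2^n$ automata iff it describes an accepting computation.

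A state of $P_{1,1}(B_0,\dots,B_{m+1})$ is described by a constant number of fields of $O(n)$ bits, one of which holds $j$. Its initial states, transitions and condition $\beta$ are defined by additions, comparisons and a lookup in the input. These have propositional formulas of polynomial size, constructible in polynomial time. Unused bit patterns are non-initial and receive a transition to the sink.

By Lemma 4.2, delay $m$ is diagnosable iff the machine rejects. ∎

LTL model checking of symbolic systems is in PSPACE, and PSPACE $\ne$ EXPSPACE by the space hierarchy theorem. So, with $d$ in binary, there is no polynomial-time reduction from bounded-delay diagnosability to LTL model checking, by twin plant or otherwise.

Approximation remains in polynomial space. For $m$ in unary, a walk in $G_m(P)$ can be guessed with $m+1$ binary counters, and by (1) a finite $\Delta_m(P)$ has polynomially many bits. Binary search thus computes $\Delta_m(P)$ in polynomial space. For a symbolic plant of given pace $u$, this yields the factor $1+u/m$.

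We finally show that the bound on the pace cannot be dropped.

**Theorem 6.2.** *On explicit plants without silent cycles, there is a $2(N+1)$-approximation with running time $O(N^2\log N)$. For every fixed $\gamma>0$, approximation within $N^{1-\gamma}$ is PSPACE-hard.*

*Proof.* Such a plant has pace $N$. Apply Lemma 5.2 to $G_1(P)$ with $\eta=1/2$, and return $(N+1)L$. Theorem 3.2 gives the stated factor.

For hardness, assume $\gamma<1$ and choose an integer $c$ with $(c+1)(1-\gamma)<c-1$. Given $m+2\ge3$ automata of total size $n\ge m$, let $u=n^c$ and build $P_{u,1}(B_0,\dots,B_{m+1})$. Its size is $N=O(n^{c+1})$.

By Lemma 4.2, its delay is $m+u$ or at most $m$, according to whether a common word exists. The ratio of these two numbers exceeds $n^{c-1}$, which exceeds $N^{1-\gamma}$ for large $n$. ∎

## 7. Related Work

### 7.1. Twin Plants and Critical Sets

For permanent faults, diagnosability [SSL+95] is decided in polynomial time by comparing pairs of executions [JHCK01, YL02]. A symbolic version of this method is given in [CPC03].

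The closest work is that of Bittner [Bit16] and of Bittner, Bozzano, Cimatti, Gario, Tonetta and Vozarova [BBC+22]. They study the alarm patterns of [BCGT15], show that critical pairs must in general be replaced by critical sets, and use the twin plant to find sufficient delays. We claim no novelty for the incompleteness of the twin plant, or for compensating for it by doubling the delay in the synchronous case ($m=u=1$). Our contribution is the tight factor for every number of copies and every pace, and the proof that under SETH the same factors bind arbitrary algorithms.

Factors of two also occur in active diagnosis, where Haar, Haddad, Melliti and Schwoon [HHMS17] trade delay against memory. Their problem concerns the control of a plant with permanent faults.

### 7.2. Complexity of Diagnosability

Rintanen [Rin07] proves that classical diagnosability is PSPACE-complete for succinct plants. Theorem 6.1 shows that bounded-delay alarms on transient conditions are strictly harder when the delay is in binary. Cassez [Cas10] proves PSPACE-completeness of codiagnosability, where the many copies of the plant come from many observers. In our setting a single observer suffices.

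Bollig, Függer, Nowak and Zeinaty [BFNZ26] show that model checking an epistemic metric temporal logic with past, without agent alternation, is EXPSPACE-complete. Their lower bound uses a formula that depends on a tiling instance, whereas ours uses one alarm pattern and a symbolic plant. Their bounded-diagnosis formula asks only for knowledge that a fault has occurred at some time, which is a permanent condition.

### 7.3. Algorithmic Tools

The hardness of automata intersection comes from [Koz77, Weh16]; see [CR26] for recent bounds. The simulation with one automaton per tape cell in Theorem 6.1 is a standard variant of Kozen's reduction.

Multi-objective path problems are classically approximated by rounding and dynamic programming [War87], at a cost that grows with the number of edges on the path. Ashvinkumar, Bernstein and Karczmarz [ABK24] give faster schemes for two minimization criteria in directed graphs. We need a maximization version with any fixed number of criteria. The potential argument in Lemma 5.2 is adapted from Blackwell [Bla56].

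## 8. Conclusions and Future Work

We have determined how far self-composition can go in checking the bounded-delay alarms of [BCGT15]. At pace $u$, the best guarantee available from $m+1$ traces is the factor $1+u/m$. For explicit plants, and under SETH, every improvement on this factor costs a further power of the plant size.

Two questions remain. At a threshold $\rho=1+u/m$, Theorem 5.4 places the optimal exponent between $m+1$ and $m+2$ under SETH, and we have not determined it. Moreover, the constants in Lemma 5.2 are large. For moderate delays it is more practical to keep the counters and give the relay graph to a symbolic model checker, and an experimental study of this approach is left for future work.
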